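# Learning from Feature Feedback with Exceptions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from discriminative feature feedback, a teacher explains each mistake by naming a feature that tells two examples apart. The data has $m$ hidden components, and an $\varepsilon$ fraction of the examples are exceptions, on which the teacher is unreliable. Sabato (2023) obtained mistake rate $m\varepsilon$ efficiently and mistake rate $\varepsilon$ inefficiently, and asked whether an efficient learner can reach $\varepsilon$. We determine the best efficient rate up to a factor $m^{\delta}$, for arbitrarily small $\delta>0$. We give a polynomial-time learner with mistake rate $O(m^\delta\varepsilon)$, built on the rejection sampling rule for finding safe zones of Markov chains. We also answer Sabato's question in the negative. Under the exponential hardness of Ring-LWE, no polynomial-time learner has mistake rate $0.49$, even for two labels and $\varepsilon=m^{-1/(\ln\ln m)^6}$.

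## 1 Introduction

A human teacher can usually offer more than a label. Suppose that a learner calls a dolphin a fish and justifies this by pointing to a halibut. The teacher can reply that only one of the two has gills. *Discriminative feature feedback* [DDRS18] models this exchange. The examples belong to $m$ hidden components, and any two components with different labels are separated by some feature. With a perfect teacher, a simple learner makes $O(m^2)$ mistakes, however many features exist.

Some examples fit no component, and teachers make errors. Dasgupta and Sabato [DS20] call such examples *exceptions*. They are costly because a single wrong feature can spoil a rule that took $m$ mistakes to learn. When the examples are i.i.d. and exceptions have rate $\varepsilon$, the best published efficient learner has mistake rate $m\varepsilon$ [Sab23]. This bound is vacuous once $\varepsilon\ge 1/m$. Sabato [Sab23, Section 5] shows that an inefficient learner converges to rate $\varepsilon$ with polynomially many examples, and leaves open whether an efficient one can.

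We approach this question with an idea of Cohen, Mansour and Moshkovitz [CMM23]. They seek a *safe zone*, a small set of states that contains most trajectories of a Markov chain. Their algorithm grows the set by sampling trajectories, and accepts each with probability inversely proportional to the number of states it would add. All trajectories that leave the set then have the same expected cost. The cost of the harmful ones can therefore be charged to the helpful ones, although the algorithm cannot tell them apart.

Our learner grows a decision list in this way. It generates a random candidate rule which, with noticeable probability, either is almost error-free or owes a substantial share of its errors to exceptions. The second case cannot be recognized, and the remaining candidates can be very costly. The learner accepts a candidate with probability inversely proportional to the error it would add. This lets us charge the error of the list to the exceptions.

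**Contribution:** Section 2 defines the problem and states the results. Section 3 explains where simple approaches fail. Section 4 gives a polynomial-time learner with mistake rate $O(m^\delta\varepsilon)$, and a quasi-polynomial one with rate $O(\varepsilon\log^8m)$. Appendix A proves a nearly matching lower bound, which resolves Sabato's question under a cryptographic assumption. Appendix B contains the full analysis of the learner.

### 1.1 Related Work

**Feature feedback.** The closest work is [DS20, Sab23]. Sabato also obtains an efficient $O(\varepsilon)$ rate when every component has its own label. That learner creates rules with a fixed probability $1/(m-1)$, a precursor of our acceptance step. We allow shared labels, and in particular binary classification. We adopt her practice of collecting features before learning from them. Bar Oz, Lechner and Sabato [BLS25] prove information-theoretic bounds for general classes of teachers.

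**Safe zones and covering.** The acceptance rule and the charging argument come from [CMM23]. Randomizing inversely to cost goes back to Pitt's vertex cover algorithm [Pit85]. Our candidates are generated using ball growing [Awe85], and a splitting step that resembles the neighborhood intersections used for minimum $k$-union [CDM17]. The last stage is standard smooth boosting [DW00, Ser03].

**Hardness of learning.** Using noise to erase information is the method of induced distributions of Kearns and Li [KL93]. We combine it with Ring-LWE [LPR13]. Restricting a ciphertext to a subring, as we do, is familiar from field switching [GHPS13].

## 2 The Feature Feedback Problem

A domain $\mathcal X$ is covered by at most $m$ *components*. Each component $G$ has a label $\ell(G)$, and each $x$ is assigned a component $G(x)\ni x$. A *feature* is a Boolean function on $\mathcal X$. For components $G,H$ with different labels, there is a feature $\phi(G,H)$ that is true on $G$ and false on $H$, and $\phi(H,G)=\neg\phi(G,H)$.

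Labeled examples $(x,y)$ are drawn i.i.d., each with a hidden mark, *regular* or *exception*. The mark may be correlated with $(x,y)$. Exceptions have probability at most $\varepsilon$, and regular examples satisfy $y=\ell(G(x))$. The learner receives a first labeled example $(x_0,y_0)$. Round $t$ then proceeds as follows.

1. The learner sees $x_t$. It predicts a label and supplies an *explanation* $\hat x_t$, which is an earlier example with that label.
2. If the prediction is wrong, the teacher reveals $y_t$ and a feature. When $x_t$ and $\hat x_t$ are both regular, the feature is $\phi(G(x_t),G(\hat x_t))$.

In either case the learner ends the round knowing $y_t$. It knows $m$ but not $\varepsilon$, and it can evaluate any feature it has received at unit cost. The error of a classifier is $\mathrm{err}(f)=\Pr[f(x)\ne y]$.

**Definition 2.1.** A learner has *ratio* $R=R(m)$ if, given $\alpha>0$, it outputs with probability at least $0.99$ a classifier $f$ with $\mathrm{err}(f)\le R\varepsilon+\alpha$. It is *efficient* if training and evaluating $f$ take time $\mathrm{poly}(m,1/\alpha)$.

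A learner that predicts with $f$ after training has long-run mistake rate $\mathrm{err}(f)$. Sabato's question thus concerns efficient learners with ratio $1$.

### 2.1 A Note on Exceptions

As in [DS20], the teacher is unconstrained when either example of the pair is an exception. Its answer may depend on everything that has happened so far. Our learner handles this in full generality, for any number of labels.

The lower bound uses only part of this freedom. All labels are correct, and every answer separates the two examples at hand. During an exception's own round, the teacher chooses a component that contains it. It uses that component whenever the exception later serves as the explanation of a regular example.

### 2.2 Summary of Contributions

| Learner | Ratio | Time, for fixed $\alpha$ |
|---|---|---|
| Dasgupta and Sabato [DS20] | $\tilde O(m^2)$ | polynomial |
| Sabato [Sab23] | $m$ | polynomial |
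| Sabato [Sab23] | $1$ | not efficient |
| Theorem 4.2, any fixed $\delta>0$ | $O(m^\delta)$ | $m^{O(1/\delta)}$ |
| Theorem 4.2 | $O(\log^8m)$ | $m^{O(\log m)}$ |

Our two results, stated formally as Theorems 4.2 and A.2, are the following.

**Theorem 2.2.** For every $\delta>0$, there is an efficient learner with ratio $O(m^\delta)$.

**Theorem 2.3.** If Ring-LWE requires exponential time, no efficient learner has ratio $m^{1/(\ln\ln m)^7}$.

## 3 Gentle Start

We review three simple approaches to motivate the algorithm. The proofs do not depend on this section.

**Refining rules.** Keep a conjunction for each stored example, and extend it after every mistake that it causes. Discard a conjunction when it grows too long. With $k$ exceptions this makes at most $m(m-1)+mk$ mistakes [Sab23]. Each exception can force a whole rule to be learned again.

**Trusting frequent answers.** One might keep only the features that the teacher repeats often. If all components have mass $1/m$, a correct feature may have frequency about $1/m$. Exceptions can supply about $\varepsilon m$ wrong features with the same frequency, and they can do so for every rule.

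**Searching over collected features.** Polynomially many rounds reveal all the features that matter, mixed with wrong ones. Exhaustive search then finds a classifier with error close to $\varepsilon$, but takes exponential time.

**Weaknesses of the simple approaches.** A wrong feature in the rule of $x$ is exposed when it fails on another member of $G(x)$. Labels do not tell us which examples those are. Our algorithm therefore splits examples into groups that contain fewer and fewer components. If the splitting fails, exceptions must be concentrated in one of the regions it visited, and we give up such a region.

## 4 Algorithm for Learning with Exceptions

Let $m\ge3$, let $1\le r\le\ln m$ be an integer, and let $C$ be a large absolute constant. Set

$$h=\lceil Cr\ln m\rceil,\qquad T=3h,\qquad n=8^h,\qquad \zeta=4^{-h},\qquad \Lambda=(100m)^{1/r},$$

$$\eta=\frac1{315\,T^3\Lambda},\qquad K=\Big\lceil\frac{m+3T}{\eta^2}\Big\rceil,\qquad \varepsilon_0=\frac{\eta}{10^6\,T},\qquad n_0=\Big\lceil\frac m{\varepsilon_0}\ln(20m^2)\Big\rceil .$$

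A *hint* is the negation of the teacher's answer. Between regular examples, a hint is true on the component of the explanation and false on the component of the current example. We write $\top$ for the feature that is always true, and $\mathrm{TV}$ for total variation distance. To *draw* an example is to play a round with explanation $x_0$.

The algorithm maintains a decision list and the region $U$ on which the list is still undecided. A candidate is a region $W\subseteq U$ with a label $y$. Appending it adds error

$$\mathrm{new}(W,y)=\Pr_{(x',y')}[x'\in W,\ y'\ne y].$$

**Algorithm 1: Grow List**

1. Draw $n_0$ examples, and use each as the explanation for $n_0$ rounds. Let the *pool* consist of $\top$ and all hints received.
2. Start with the empty list and $U=\mathcal X$.
3. Repeat $\lfloor1/(100\zeta)\rfloor$ times:
   - Build a tree by calling Explore$(U)$.
   - Choose uniformly one of the $n$ examples it drew and a depth in $\{0,\dots,T\}$. If no node of that depth contains the example, end this iteration. Otherwise let $(W,y)$ be the region and label of that node.
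   - Draw $1/\zeta-1$ fresh examples. Let $Z$ count those in $W$ whose label is not $y$.
   - With probability $1/(1+Z)$, append the rule "on $W$ predict $y$" and set $U\leftarrow U\setminus W$.
4. Return the list, with prediction $y_0$ on $U$.

A node $v$ of the tree has a label $y_v$, a region $W_v\subseteq U$, and a set $\Pi_v$ of drawn examples. These examples lie in $W_v$ and have label $y_v$.

**Algorithm 2: Explore$(U)$ Subroutine**

Draw $n$ examples, and let $\Pi_0$ be those in $U$. For each label in $\Pi_0$, create a root with region $U$ that holds the examples with this label. Expand each node $v$ of depth less than $T$ as follows.

1. **Ask.** For each $x\in\Pi_v$, play $2K/\zeta$ rounds with explanation $x$. A round *counts* if its example lies in $W_v$ and its label is not $y_v$. If fewer than $K$ rounds count for some $x$, make $v$ a leaf. Otherwise let $\mu_x$ be the empirical distribution of the first $K$ counted hints, after replacing each hint outside the pool by $\top$.
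2. **Cluster.** While examples of $\Pi_v$ remain, pick one of them, $c$. Let $B_j$ be the set of remaining $x$ with $\mathrm{TV}(\mu_x,\mu_c)\le6\eta j$. Take the least $j\ge0$ with $|B_{j+1}|\le(1+\frac1{10T})|B_j|$. Make $B_j$ a *cell* with center $c$, and remove all of $B_{j+1}$. The examples in $B_{j+1}\setminus B_j$ are *dropped*.
3. **Split.** For each cell $S$ with $|S|\ge K$ and center $c$:
   - Open a bucket for every $\psi$ in the support of $\mu_c$. It is *full* once it holds at least $4\mu_c(\psi)|S|$ examples.
   - Place each $x\in S$, in turn, in a non-full bucket whose feature is false on $x$, if there is one.
   - Each nonempty bucket becomes a *side child* of $v$, with region $W_v$.
   - The unplaced examples, if any, form a *main child*. Its region is the part of $W_v$ on which the features of all non-full buckets are true.

Children inherit the label of their parent. An unplaced example violates only features of full buckets, so it lies in the region of the main child.

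### 4.1 Algorithm Analysis

Most of the work goes into the following guarantee.

**Theorem 4.1.** Grow List runs in time $m^{O(r)}$. If $\varepsilon\le\varepsilon_0$, then with probability at least $2/3$ its output has error at most $1/5$.

Boosting turns this into a bound for every exception rate.

**Theorem 4.2 (main theorem).** Given $m,r$ as above and $\alpha\in(0,1)$, there is a learner that runs in time $m^{O(r)}\mathrm{poly}(1/\alpha)$ and, with probability at least $0.99$, outputs $f$ with

$$\mathrm{err}(f)\le\frac{\varepsilon}{\varepsilon_0}+\alpha=O\big(m^{1/r}(r\ln m)^4\big)\cdot\varepsilon+\alpha .$$

The last two rows of the table follow by taking $r=\min\{\lceil2/\delta\rceil,\lfloor\ln m\rfloor\}$ and $r=\lfloor\ln m\rfloor$.

### 4.2 Proof Technique

**Finding a useful candidate.** Suppose that exceptions make up at most an $\eta$ share of the errors of a node. Members of one component then receive nearly the same hints, so clustering does not scatter them among cells. A main child has at most half the error of its parent. Each component can enter only side children that hold a $1/(T\Lambda)$ fraction of its cell. Hence few examples take $r$ side steps. A typical example either reaches a large node with negligible error, or passes through a node where the supposition fails. We call both kinds of node *useful*.

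**Charging the error.** A random candidate is useful with probability $\Omega(1/T)$. Accepting every candidate would not work, because a useful one may have error $\zeta$ while the others have constant error. The acceptance rule removes this imbalance, as in [CMM23]. Every candidate adds at most $\zeta$ error in expectation. A useful one removes from $U$, in expectation, either $\Omega(\eta\zeta)$ exception mass or total mass much larger than $\zeta$. So $U$ becomes small before much error has accumulated.

**Amplification.** Reweighting the stream preserves the components and their features. Smooth boosting can therefore call Grow List until the remaining error is about $\varepsilon/\varepsilon_0$.

## 5 Discussion and Open Problems

Efficient learners can achieve a ratio below every fixed power of $m$. Under the exponential hardness of Ring-LWE, they cannot achieve $m^{1/(\ln\ln m)^7}$, and so cannot converge to the exception rate. We have not ruled out every ratio of the form $m^{o(1)}$. Our exponents are not optimized, and the learner is not intended to be practical. Its analysis needs i.i.d. examples, and we do not know whether the same efficient trade-off holds on adversarial sequences.

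# Supplementary Material

## A Hardness

We construct an instance whose labels are encrypted and whose teacher can be simulated without the secret key. The notation of this appendix is independent of Section 4.

Let $d$ be a power of two, and let $q\equiv1\pmod{2d}$ be a prime with $d^9\le q\le d^{O(1)}$. Let $R_q=\mathbb Z_q[X]/(X^d+1)$. Fix a uniformly random secret $\sigma\in R_q$. A *Ring-LWE sample* is a pair $(a,a\sigma+e)$ with $a$ uniform. The coefficients of $e$ are independent rounded Gaussians of standard deviation $d$, conditioned to lie in $[-d^2,d^2]$. The conditioning changes a sample by only $e^{-\Omega(d^2)}$ in total variation.

**Assumption A.1.** No randomized algorithm with running time $2^{o(d)}$ distinguishes Ring-LWE samples from uniform pairs with constant advantage.

The best known attacks for such parameters take time $2^{\Theta(d)}$ (see [HKM18]).

**Theorem A.2.** Under Assumption A.1, no learner has the following property for all large $m$. On every instance with two labels, at most $m$ components and exception rate at most $m^{-1/(\ln\ln m)^6}$, it plays $t=\mathrm{poly}(m)$ rounds in time $\mathrm{poly}(m)$ and makes at most $0.49\,t$ mistakes in expectation.

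This holds even when examples and features are given explicitly, by $\mathrm{polylog}(m)$ bits.

Theorem 2.3 follows, since a ratio of $m^{1/(\ln\ln m)^7}$ would give error $\alpha+o(1)$ on these instances.

**Parameters.** Let $b=k$ be the least power of two that is at least $(\log_2d)^2$. Set

$$J=\frac d{bk^2},\qquad L=Jk^2,\qquad s=\lceil200\ln k\rceil,\qquad \varepsilon=2^{-\lfloor J/100\rfloor},\qquad N=Lq^{2b}.$$

Since $\ln N=o(J)$, for large $d$ we have

$$N\le k^J,\qquad 4Ne^{-J/50}\le\varepsilon,\qquad 16k^{-2J}\le\varepsilon. \tag{1}$$

**Examples.** Fix a uniformly random polynomial $u$ over $\mathbb Z_q$ of degree less than $L$. An example has a uniform label $y\in\{0,1\}$ and is

$$x=(a,c),\qquad c=a\sigma+e+y\,u(X^b).$$

Independently, it is marked as an exception with probability $\varepsilon$.

Since $2L$ divides $q-1$, we have $X^d+1=\prod_{l=1}^L(X^b-\omega_l)$ with distinct $\omega_l\in\mathbb Z_q$. The $l$-th *block* $x_l\in\mathbb Z_q^{2b}$ is the pair $(a,c)$ modulo $X^b-\omega_l$. Its *hash* $g_l(x)$ is the constant coefficient of $c-a\sigma$ modulo $X^b-\omega_l$. Thus $g_l(x)=\langle w_l,x_l\rangle$ for a vector $w_l$ determined by $\sigma$.

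Let $V=(\omega_l^{\,j})$, with $l\in[L]$ and $0\le j<L$, be the invertible Vandermonde matrix. Then $g(x)=V(e'+yu)$, where $e'=(e_0,e_b,e_{2b},\dots)$. So $g(x)$ lies in

$$\mathcal C_y=V\big([-d^2,d^2]^L+yu\big).$$

**Lemma A.3.** With probability $1-o(1)$ over $u$, every vector of $\mathcal C_0$ agrees with every vector of $\mathcal C_1$ in at most $L/4$ coordinates.

*Proof.* Otherwise $Vu$ is the sum of a vector in $V[-2d^2,2d^2]^L$ and a vector with at most $3L/4$ nonzero entries. Since $Vu$ is uniform, this has probability at most $(4d^2+1)^L\,2^L\,q^{-L/4}=o(1)$. ∎

Assume this event, and let $\mathcal X=\{x:g(x)\in\mathcal C_0\cup\mathcal C_1\}$.

**Components.** Arrange the blocks in $J$ grids of size $k\times k$. A *probe* is a vector $\beta\in[k]^J$. It *reads* row $\beta_j$ and column $\beta_j$ of grid $j$, for every $j$. A *tag* $(A,B)$ consists of a tuple $A$ of $s$ probes and one more probe $B$.

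A component is specified by a tag, a hash vector, and the values of all blocks that the tag reads. It contains the points of $\mathcal X$ with that hash vector and those values. The hash vector determines its label. (Components that coincide as sets can be made distinct by giving each a private copy, of probability zero, of one of its points.) The number of components is at most

$$m=k^{(s+1)J}\,q^L\,q^{4bkJ(s+1)}.$$

Hence $\ln m=\Theta(d\ln\ln d/\ln d)$, so $m=2^{o(d)}$. Since $J=\Theta(d/\ln^6d)$, we also have $\varepsilon\le m^{-1/(\ln\ln m)^6}$ for large $d$. We define $G(x)$ by drawing an independent uniform tag for every $x\in\mathcal X$.

**Discriminative features.** Let $x\in G$ and $\hat x\in H$ have different labels. For probes $\beta,\beta'$, let $E(\beta,\beta')$ be the fraction of grids $j$ in which $x$ and $\hat x$ have equal blocks at both positions $(\beta_j,\beta'_j)$ and $(\beta'_j,\beta_j)$. Define $F(\beta,\beta')$ in the same way with hashes in place of blocks. A tuple as an argument denotes the average over its probes, and $*$ denotes the average over all probes.

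Both functions are symmetric, $E\le F$, and $F(*,*)\le1/4$ by Lemma A.3. The function $F$ depends only on $G$ and $H$. So does $E(\beta,\beta')$ when $\beta$ belongs to the tag of $G$ and $\beta'$ to the tag of $H$.

Call $G$ *eligible* if $E(B_G,A_H)\ge0.8$ and $F(B_G,*)\le1/2$, and define eligibility of $H$ symmetrically. The feature for the pair is chosen as follows.

1. If $E(A_G,A_H)<1$, take the first block that is read by both $A_G$ and $A_H$ and on which the components differ. Test whether this block has its value in the component with label $1$.
2. Otherwise, if exactly one component is eligible, test for agreement with it on all blocks read by its probe $B$.
3. Otherwise, take the first $l$ at which the hashes differ. Test whether $\langle w_l,x_l\rangle$ has its value in the component with label $1$.

Each test separates the two components. In case 2 this is because $F(B,*)<1$, so $B$ reads a block at which their hashes differ. Let $\phi(G,H)$ be the test or its negation, whichever is true on $G$. The rule treats the pair symmetrically, so $\phi(H,G)=\neg\phi(G,H)$.

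**The teacher.** The teacher stores a tag for every past example. For a regular example $x$, this is the tag of $G(x)$. Consider a mistake on a new example $x$, whose explanation $\hat x$ has stored tag $(\hat A,\hat B)$. An *outcome* is a tuple $A$ for $x$ together with one of the following *names*:

- the name "block", for case 1;
- a name $(x,\beta)$ or $(\hat x,\beta)$, where $\beta$ is a probe, for case 2;
- one of the $N$ *linear* names $(l,w)$, for case 3.

By (1), there are at most $4k^J$ names. Given $x$, $\hat x$, their labels and $\hat A$, an outcome determines a test without reference to $\sigma$. If that test is undefined or does not separate $x$ from $\hat x$, we replace it by a test of the first block on which they differ. The answer is the test, oriented to be true on $x$.

Let $P_1$ be the law of the outcome when $x$ has a uniform tag $(A,B)$ and the three-case rule is followed. Call $A$ *representative* if $|E(A,\beta)-E(*,\beta)|\le0.1$ for every probe $\beta$. Let $P_0$ be the following mixture.

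- With probability $1-\varepsilon$, draw $A$ uniformly. The name is "block" if $E(A,\hat A)<1$, and otherwise it is $(x,\beta)$ for a uniform $\beta$.
- With probability $\varepsilon/2$, draw $A$ and a linear name uniformly.
- With probability $\varepsilon/2$, draw a uniform non-representative $A$ (a uniform $A$ if there is none), and a name uniformly from all names.

The law $P_0$ depends on neither $\sigma$ nor $\hat B$.

**Lemma A.4.** For all $x$, $\hat x$ and $(\hat A,\hat B)$, we have $(1-\varepsilon)P_1\le P_0$ pointwise.

*Proof.* Fix $A$, and let $p=k^{-sJ}$ be its probability under $P_1$.

*Case 1: $A$ is not representative.* For a uniform tuple and a fixed $\beta$, the quantity $E(A,\beta)$ averages $sJ$ independent bits and has mean $E(*,\beta)$. By Hoeffding's inequality and a union bound, the fraction of non-representative tuples is at most $2k^Je^{-sJ/50}\le2k^{-3J}$. So the third part of $P_0$ gives each outcome with this $A$ probability at least

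$$\frac\varepsilon2\cdot\frac p{2k^{-3J}}\cdot\frac1{4k^J}\ \ge\ p,$$

where we used (1).

*Case 2: $A$ is representative and $E(A,\hat A)<1$.* The name is "block", and the first part of $P_0$ gives this outcome probability $(1-\varepsilon)p$.

*Case 3: $A$ is representative and $E(A,\hat A)=1$.* The component of $\hat x$ is not eligible, because $E(\hat B,A)\ge0.8$ implies $F(\hat B,*)\ge E(\hat B,*)\ge0.7$. So the name is $(x,B)$ if the component of $x$ is eligible, and it is linear otherwise.

An outcome with name $(x,\beta)$ has $P_1$-probability at most $pk^{-J}$. The first part of $P_0$ gives it $(1-\varepsilon)pk^{-J}$.

It remains to bound the linear outcomes. Since $A$ is representative, $E(*,\hat A)\ge0.9$. Also $F(*,*)\le1/4$. Each of $E(B,\hat A)$ and $F(B,*)$ averages $J$ independent variables in $[0,1]$. By Hoeffding's inequality, the component of $x$ is ineligible with probability at most $e^{-J/50}+e^{-J/8}$ over $B$. So a linear outcome has $P_1$-probability at most $2pe^{-J/50}\le p\varepsilon/(2N)$, by (1). This is its probability under the second part of $P_0$. ∎

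After a mistake on a regular example, the teacher follows the three-case rule with the stored tags. After a mistake on an exception, it draws the outcome from

$$\frac{P_0-(1-\varepsilon)P_1}{\varepsilon},$$

which is a distribution by Lemma A.4. It stores the resulting $A$ with an arbitrary $B$. An exception that causes no mistake receives a uniform tag. This teacher obeys the protocol for every realization of the map $G(\cdot)$.

**Proof of Theorem A.2.** Suppose such a learner exists. Its guarantee holds for every $G(\cdot)$, and hence on average. Except with probability $(t+1)^2q^{-d}=o(1)$, no example repeats, so we may draw each tag afresh when its example arrives.

Condition on the entire past, on the current labeled example and on the learner's move. The mark and the tag of the current example are independent of all of these. If the learner is right, the stored $A$ is uniform. If it is wrong, the outcome has law exactly $P_0$. So the teacher can be simulated by storing only the tuples $A$ and sampling from $P_0$. This does not use $\sigma$. Enumerating all tuples, probes and names takes time $\mathrm{poly}(m)$.

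Given challenge pairs $(a,c)$, choose $u$ at random. For each pair choose a uniform label $y$, give the learner $(a,c+y\,u(X^b))$, and simulate the teacher. If the learner overruns its time or breaks the protocol, use a fixed prediction from then on. Accept if the prediction in a uniformly random round is correct.

On Ring-LWE samples we accept with probability at least $0.51-o(1)$. On uniform pairs, each label is independent of its example and of the past, so we accept with probability $1/2$. The running time is $\mathrm{poly}(m)=2^{o(d)}$, contradicting Assumption A.1. ∎

**Corollary A.5.** Assume only that Ring-LWE cannot be distinguished from uniform with constant advantage in time $2^{d^{0.9}}$. Then the conclusion of Theorem A.2 holds with any positive constant as the bound on the exception rate. In particular, no efficient learner has a constant ratio.

*Proof.* Let $b=k$ be a power of two of order $d^{1/5}$. Then $J=\Theta(d^{2/5})$ and $\ln N=o(J)$, so (1) holds and $\varepsilon\to0$. Moreover $\ln m=O(d^{4/5}\ln^2d)$. The rest of the proof is unchanged. ∎

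## B Proofs of Section 4

Both $K$ and $n_0$ are at most $(mT)^{O(1)}$, and $\ln(mT)=O(\ln m+\ln C)$. For large $C$ we therefore have

$$m(TK)^r\le\frac{2^h}{1000},\qquad n_0^2\le\frac{4^h}{10},\qquad r\le h. \tag{2}$$

**The pool.** Call a component *heavy* if a draw is a regular example assigned to it with probability at least $\varepsilon_0/m$. In Step 1 of Grow List, we want each heavy component to have a regular example among the first $n_0$. We also want that example to explain a regular example of every heavy component with a different label. This fails with probability at most $(m+m^2)e^{-n_0\varepsilon_0/m}\le1/10$.

Fix a pool for which it succeeds. For the analysis, mark all examples of non-heavy components as exceptions. If $\varepsilon\le\varepsilon_0$, the exception rate is now at most $2\varepsilon_0$, and every hint between regular examples is in the pool.

### B.1 The tree

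Consider one call Explore$(U)$ with $\Pr[U]\ge1/10$. Let $M_v$ be the event that a draw lies in $W_v$ and its label is not $y_v$. Write $\mathrm{new}(v)=\Pr[M_v]$. Every node is of one of four types.

| Type | Condition |
|---|---|
| ordinary | $\mathrm{new}(v)\ge\zeta$ and $\Pr[\text{exception}\mid M_v]\le\eta$ |
| noisy | $\mathrm{new}(v)\ge\zeta$ and $\Pr[\text{exception}\mid M_v]>\eta$ |
| pure | $\mathrm{new}(v)<\zeta$ and $\lvert\Pi_v\rvert\ge4^h$ |
| small | $\mathrm{new}(v)<\zeta$ and $\lvert\Pi_v\rvert<4^h$ |

Noisy and pure nodes are *useful*. A *$G$-example* is a regular example $x\in\Pi_0$ with $G(x)=G$.

For an ordinary node $v$ and a component $G$ with label $y_v$, define the *ideal hint* of a draw $z$ from $M_v$. It is $\neg\phi(G(z),G)$ if $z$ is regular, and $\top$ otherwise. Let $\nu_{v,G}$ be its law. Every feature in the support of $\nu_{v,G}$ is true on $G$.

**Lemma B.1.** With probability at least $0.9$, the following event $\mathcal E$ holds.

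1. $|\Pi_0|\ge n/20$, and $\Pi_0$ contains at most $n/200$ exceptions.
2. Every node with $|\Pi_v|\ge4^h$ has $\Pr[W_v]\ge2^{-h-1}$.
3. Every ordinary node $v$ of depth less than $T$ passes the Ask step, and $\mathrm{TV}(\mu_x,\nu_{v,G(x)})\le3\eta$ for all regular $x\in\Pi_v$.

*Proof.* Item 1 fails with probability $e^{-\Omega(n)}$, by the Chernoff bound.

Each $W_v$ is the intersection of $U$ with a conjunction of pool features. There are at most $2^{n_0^2}$ such sets, all fixed before the $n$ examples are drawn. A set of mass below $2^{-h-1}$ contains $4^h$ of these examples with probability at most $e^{-4^h/6}$. By (2), item 2 fails with probability $e^{-\Omega(4^h)}$.

For item 3, condition on the history up to the moment when a regular $x$ starts to serve as the explanation at an ordinary node $v$. Each round counts with probability at least $\zeta$. So fewer than $K$ rounds count with probability at most $e^{-K/4}\le e^{-6T}$.

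Extend the stream indefinitely, so that its first $K$ counted draws are i.i.d. from the conditional law given $M_v$. Classify a draw by its component if it is regular, and as an exception otherwise. There are at most $m+1$ classes. By Hoeffding's inequality for every set of classes, the empirical law of the class is within total variation $\eta$ of the true law, except with probability

$$2^{m+1}e^{-2K\eta^2}\le e^{-6T}.$$

In that case the empirical law of the ideal hints is within $\eta$ of $\nu_{v,G(x)}$. The actual hints differ from the ideal ones only on exceptions, whose empirical frequency is at most $2\eta$. This gives distance at most $3\eta$. Each example lies in at most one node of each depth, so a union bound over $nT=T2^T$ pairs $(x,v)$ finishes the proof. ∎

**Lemma B.2.** Assume $\mathcal E$. Let $v$ be an ordinary node of depth less than $T$, and let $G$ be a component. At most one cell $S$ of $v$ contains $G$-examples. If such a cell exists and $|S|\ge K$, then:

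1. the side children of $S$ that contain $G$-examples have total size at most $|S|/(T\Lambda)$;
2. the main child $v'$ of $S$, if it exists, has $\mathrm{new}(v')\le\mathrm{new}(v)/2$.

*Proof.* The hint distributions of any two $G$-examples are within $6\eta$. When a cell $B_j$ first captures a $G$-example, all remaining ones therefore lie in $B_{j+1}$ and are removed. This proves uniqueness.

By minimality of $j$, we have $(1+\frac1{10T})^j\le|B_j|\le2^T$. Since $(1+\frac1{10T})^{10T}\ge2$, it follows that $j\le10T^2$. Hence the center $c$ of $S$ satisfies

$$\mathrm{TV}(\mu_c,\nu_{v,G})\le60T^2\eta+3\eta\le\theta,\qquad\text{where }\ \theta=63T^2\eta=\frac1{5T\Lambda}.$$

If the bucket of $\psi$ contains a $G$-example, then $\psi$ is not true on all of $G$, so $\nu_{v,G}(\psi)=0$. These features thus have total $\mu_c$-mass at most $\theta$. Since $\mu_c(\psi)|S|\ge|S|/K\ge1$, the bucket of $\psi$ holds at most $\lceil4\mu_c(\psi)|S|\rceil\le5\mu_c(\psi)|S|$ examples. Summing gives item 1.

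Let $Q$ be the set of features of non-full buckets. The full buckets hold at most $|S|$ examples in total, so $\mu_c(Q)\ge3/4$ and $\nu_{v,G}(Q)\ge3/4-\theta$. A regular draw from $M_v$ violates its own ideal hint. If it lies in $W_{v'}$, that hint is therefore outside $Q$. Accounting also for exceptions,

$$\mathrm{new}(v')\le(1/4+\theta+\eta)\,\mathrm{new}(v)\le\mathrm{new}(v)/2 .\qquad∎$$

**Lemma B.3.** Under $\mathcal E$, at least $n/30$ examples lie in some useful node.

*Proof.* Truncate the tree at every node that is not ordinary or whose path from the root contains $r$ side steps. A node of depth $T$ with fewer than $r$ side steps has more than $2h$ main steps. Side steps leave $\mathrm{new}$ unchanged, so by Lemma B.2 such a node has $\mathrm{new}(v)<\zeta$ and is not ordinary.

Follow each regular example down the truncated tree. If it does not reach a useful node, one of three things happens.

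*It is dropped during clustering.* Each depth drops at most $|\Pi_0|/(10T)$ examples, for a total of at most $|\Pi_0|/10$.

*It takes $r$ side steps.* Fix a component $G$. Consider a node $v$ that contains $G$-examples, has depth $i$, and is reached by $j$ side steps. Let $\Phi(v)$ be the total size of the nodes in its subtree that contain $G$-examples and are reached by $r$ side steps. We claim that

$$\Phi(v)\le|\Pi_v|\,\Lambda^{j-r}\,(1+1/T)^{T-i}.$$

This is immediate at the leaves. At an internal node, apply the claim to the children and use Lemma B.2. The main child contributes at most $|\Pi_v|\Lambda^{j-r}(1+1/T)^{T-i-1}$. The side children together contribute at most $1/T$ times this amount. This proves the claim.

Applying it at the root with label $\ell(G)$ and summing over $G$, at most $e\,m\,\Lambda^{-r}|\Pi_0|\le0.03\,|\Pi_0|$ regular examples take $r$ side steps.

*After fewer than $r$ side steps, it reaches a small node or a cell of size less than $K$.* Fix $G$. By Lemma B.2, at each node the $G$-examples enter at most one main child and at most $K$ side children. Hence at most

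$$(T+1)\sum_{j<r}(TK)^j\le(TK)^r$$

nodes with fewer than $r$ side steps contain $G$-examples. Each loses at most $4^h$ of them in this way, because $K\le4^h$ and only one cell is involved. By (2), the total over all components is at most $m(TK)^r4^h\le n/1000$.

The number of regular examples that reach a useful node is therefore at least

$$0.87\cdot\frac n{20}-\frac n{200}-\frac n{1000}\ \ge\ \frac n{30}.\qquad∎$$

### B.2 Proof of Theorem 4.1

Consider a candidate with $p=\mathrm{new}(W,y)$. Since $Z$ is binomial with parameters $1/\zeta-1$ and $p$, the acceptance probability $a(p)=\mathbb E[1/(1+Z)]$ satisfies

$$p\,a(p)=\zeta\,\big(1-(1-p)^{1/\zeta}\big).$$

Together with Jensen's inequality, this gives

$$p\,a(p)\le\zeta\ \text{ always},\qquad p\,a(p)\ge\frac\zeta2\ \text{ if }p\ge\zeta,\qquad a(p)\ge\frac12\ \text{ if }p\le\zeta. \tag{3}$$

**Error of the accepted rules.** By (3), each iteration adds at most $\zeta$ error in expectation. There are $I=\lfloor1/(100\zeta)\rfloor$ iterations, so the expected total is at most $1/100$. By Markov's inequality, it exceeds $1/10$ with probability at most $1/10$.

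**Mass of the undecided region.** Define the potential

$$\Psi(U)=\frac{\Pr[x\in U\text{ and the draw is an exception}]}{\eta}+2^{1-h}\Pr[U].$$

It is nonnegative, never increases, and starts at no more than $2\varepsilon_0/\eta+2^{1-h}$.

Suppose an iteration begins with $\Pr[U]\ge1/10$. By Lemmas B.1 and B.3, the probability that $\mathcal E$ holds and the candidate is useful is at least

$$0.9\cdot\frac1{30}\cdot\frac1{T+1}\ \ge\ \frac1{40T}.$$

A noisy candidate contains exceptions of mass at least $\eta p$. It decreases $\Psi$ by at least $p\,a(p)\ge\zeta/2$ in expectation. Under $\mathcal E$, a pure candidate has mass at least $2^{-h-1}$. It decreases $\Psi$ by at least $a(p)\,2^{1-h}\,2^{-h-1}\ge\zeta/2$ in expectation. So the iteration decreases $\Psi$ by at least $\zeta/(80T)$ in expectation.

Let $\pi$ be the probability that the final $U$ has mass at least $1/10$. Since $U$ only shrinks, each iteration begins with $\Pr[U]\ge1/10$ with probability at least $\pi$. Summing the expected decreases and using $I\zeta\ge1/200$,

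$$\pi\le16000\,T\,\Big(\frac{2\varepsilon_0}\eta+2^{1-h}\Big)=0.032+32000\,T\,2^{-h}\le\frac1{10}.$$

The error of the list is at most the error of its accepted rules plus the mass of the final $U$. Including the failure probability of the pool, it is at most $1/5$ with probability at least $0.7$.

**Running time.** The algorithm plays $O(n_0^2+InTK/\zeta)=2^{O(h)}=m^{O(r)}$ rounds. Its computation is polynomial in this number. ∎

### B.3 Proof of Theorem 4.2

Maintain a collection of decision lists, initially empty. The *margin* $z$ of a labeled example is the number of lists that classify it correctly minus the number that do not. Its weight is $w(z)=\min\{1,(3/4)^z\}$. Let $\bar w=\mathbb E[w(z)]$. The plurality vote of the lists errs only when $z\le0$, so its error is at most $\bar w$.

We run Grow List on a *filtered* stream as follows. Its explanation never depends on the current example, so we can play that explanation and learn the label. With probability $w(z)$ we pass the round to Grow List, and otherwise we discard it. The retained rounds form an instance with the same components and features, and with exception rate at most $\varepsilon/\bar w$.

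Repeat the following phase.

1. Estimate $\bar w$ to within $\alpha/4$. Stop if the estimate is at most $3\alpha/4$.
2. Run Grow List $O(\ln(2/\alpha))$ times on the filtered stream. Estimate the filtered error of each output to within $1/20$.
3. If some estimate is at most $1/4$, add that list to the collection. Otherwise stop.

On stopping, output the plurality vote. Call a phase *successful* if all its estimates are accurate and, whenever Step 2 is reached with $\varepsilon/\bar w\le\varepsilon_0$, some run has filtered error at most $1/5$. By Theorem 4.1 and Hoeffding's inequality, we can choose constants so that each phase is successful with probability at least $1-\alpha/10^4$.

If a successful phase stops, then either $\bar w\le\alpha$ or $\bar w<\varepsilon/\varepsilon_0$. This gives the error bound.

To bound the number of phases, consider $\Gamma=\mathbb E\big[\sum_{j\ge z}w(j)\big]$. It is nonnegative and initially equals $4$. In a successful phase, an added list has filtered error at most $1/3$, and $\bar w\ge\alpha/2$. A correct prediction lowers the inner sum by $w(z)$, while a wrong one raises it by $w(z-1)\le\frac43w(z)$. So $\Gamma$ falls by at least

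$$\Big(\frac23-\frac13\cdot\frac43\Big)\bar w\ \ge\ \frac\alpha9 .$$

Hence, with probability at least $1-37/10^4$, all phases are successful and there are at most $37/\alpha$ of them. In these phases, a retained round takes at most $2/\alpha$ rounds in expectation. By Markov's inequality, a suitable time limit of $m^{O(r)}\mathrm{poly}(1/\alpha)$ adds at most $1/200$ to the failure probability. The total failure probability is below $0.01$. ∎
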